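# A Short Proof of a Probabilistic Identification Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner working from noisy examples will often know only an upper bound on the level of noise. McCreath showed that, given such a bound, a learner using the Q-heuristic stochastically identifies a concept class in the limit when the class is finite or has a *g-sparse* hypothesis space. We give a short and self-contained proof of this result. One inequality compares two hypotheses on a single example, and one induction bounds how often an incorrect hypothesis can compete with a correct one. The proof uses no concentration inequality, law of large numbers or martingale theorem. It treats finite and infinite classes together, and shows that the *g-sparse* restriction is unnecessary.

## 1 Introduction

What can be learnt depends on how the examples are produced. Gold's model [3] presents them without error and in an arbitrary order, while Laird's [6] draws them at random and corrupts some of the labels. McCreath [8] generalized the latter model by letting an oracle fix the sign of each example, so that noisy positive-only data is also covered. In this setting he studied the Q-heuristic, the Bayesian score of the system LIME [9]. He showed that maximizing it identifies:

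- every finite concept class [8, Theorem 1], and
- every concept class with a complete hypothesis space that is *g-sparse* for $g(i)=i^{-\alpha}$, $\alpha<1$ [8, Theorem 2].

His proof is outlined in [8], with the details deferred to the thesis [7]. We know of no other proof, and our comparison is with that outline. It splits a difference of Q-values into sums over the positive and the negative examples, estimates their means, and applies Hoeffding's inequality and the Borel–Cantelli lemma. In the infinite case, sparseness is needed to make the resulting bounds summable.

We work with ratios of likelihoods instead. The chance that an incorrect hypothesis *ever* competes with a correct one turns out to be at most a constant times its prior. Since the priors are already summable, no estimate of how fast a hypothesis falls behind is required.

The closest related arguments come from minimum description length estimation. Barron and Cover [1] proved that a true i.i.d. distribution is eventually selected from a countable list. Poland and Hutter [10] treat independent data that need not be identically distributed. Hutter [4] treats prediction of general sequences, using martingale convergence to reduce a countable class to a finite one. We borrow the plan of showing that only finitely many hypotheses matter and that each of these eventually loses. These theorems require the true distribution to be on the list, which in general fails here because the learner overestimates the noise.

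Lemma 1 deals with this difficulty. It shows that the Q-heuristic satisfies what van Erven et al. [2] call the *central condition*. Lemma 2 is a counting form of Ville's inequality [11], and delivers both halves of the plan at once. Its use of square roots of likelihood ratios is a classical device [5, 1].

Section 2 sets out the model and section 3 contains the whole proof. Section 4 gives examples, and section 5 discusses the result.

## 2 Probabilistic Identification in the Limit

The model is that of [8]. Let $D$ be a probability measure on a countable instance space $X$. A concept is a subset $A$ of $X$. Its cover is $\theta(A)=D(A)$, and $\mathrm{error}(A,B)=\theta(A\,\Delta\,B)$.

A hypothesis space $H$ is a finite or infinite sequence of programs $h_0,h_1,\ldots$ whose extensions $ext(h_i)\subseteq X$ are uniformly decidable. It is *complete* for a class $C$ if every member of $C$ is one of these extensions. Given a target $c$, we call $h$ *correct* if $\mathrm{error}(ext(h),c)=0$.

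Instances of probability zero affect no cover or error, and almost surely never occur in the process below. We therefore delete them from $X$ in the analysis. Thus $D(x)>0$ for all $x$, and $h$ is correct exactly when $ext(h)=c$.

For nonempty $A$ let $J^A$ be $D$ conditioned on $A$, and let $J^\emptyset=0$. For $\nu\in[0,1)$ put

$$G^A_\nu=\nu D+(1-\nu)J^A .$$

Fix a target $c$, noise levels $\mu_p,\mu_n\in[0,1)$ and an oracle $O\in\{\mathrm{Pos},\mathrm{Neg}\}^\infty$. The process $\mathrm{GEN}^O_{\langle\mu_p,\mu_n\rangle}$ generates the text $E=\langle x_1,O(1)\rangle,\langle x_2,O(2)\rangle,\ldots$, where the instances are independent and

$$x_k\sim\begin{cases}G^{c}_{\mu_p}&\text{if }O(k)=\mathrm{Pos},\\ G^{X\setminus c}_{\mu_n}&\text{if }O(k)=\mathrm{Neg}.\end{cases}$$

As is implicit in [8], the process is defined only when the measures it draws from are probability measures. So $c\neq\emptyset$ if Pos occurs in $O$, and $c\ne X$ if Neg occurs. Hypotheses of cover $0$ or $1$ are always allowed.

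Write $E[m]$ for the first $m$ examples. A learner $M$ is a computable map from finite sequences of examples to $H$. Following [8], it has access to the covers $\theta(ext(h))$. Rational approximations to any requested accuracy will suffice.

**Definition 1 (Convergence).** *$M$ converges to $h$ on $E$ if $M(E[m])=h$ for all sufficiently large $m$.*

**Definition 2 (Probabilistic identification in the limit).** *$M$ stochastically identifies $C$ in the limit with respect to $H$ if, for each target $c\in C$, with probability $1$ it converges on the generated text to a correct hypothesis.*

## 3 Probabilistic Identification with the Q-heuristic

Let $P$ be a prior on $H$ and let $\epsilon\in[0,1)$ be an upper bound on $\mu_p$ and $\mu_n$. Suppose that on a finite sequence $\sigma$ the hypothesis $h$ has $\mathrm{TP}$ true positives, $\mathrm{TN}$ true negatives and $\mathrm{FPN}$ misclassified examples. Its Q-value is

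$$Q_\sigma(h)=\lg P(h)+\mathrm{TP}\lg\Big(\frac{1-\epsilon}{\theta(ext(h))}+\epsilon\Big)+\mathrm{TN}\lg\Big(\frac{1-\epsilon}{1-\theta(ext(h))}+\epsilon\Big)+\mathrm{FPN}\lg\epsilon .$$

Logarithms are to base $2$, $\lg 0=-\infty$, and a term whose count is zero is omitted.

> **Input:** $H$, $P$, $\theta$, $\epsilon$ and a sequence $\sigma=E[m]$.
> **Output:** the hypothesis of least index among those maximizing $Q_\sigma$.
>
> **Algorithm 1:** McCreath's learner [8].

Let $B_k(h)$ be $ext(h)$ if $O(k)=\mathrm{Pos}$, and $X\setminus ext(h)$ otherwise. Read one example at a time, the definition of $Q$ says

$$2^{Q_{E[m]}(h)}=P(h)\prod_{k=1}^m\frac{G_\epsilon^{B_k(h)}(x_k)}{D(x_k)}. \tag{1}$$

The numerators in the product are at most $1$, so these values have a finite sum over $h$. Hence the maximum in Algorithm 1 is attained.

### 3.1 A single incorrect hypothesis

We first consider one example. The point is that data with less noise than the learner assumes is a mixture of noise-free data and data with exactly the assumed noise.

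**Lemma 1.** *Let $A\neq\emptyset$ and $B\ne A$ be concepts, and let $0\le\mu\le\epsilon<1$. Draw $x$ from $G^A_\mu$ and put $Y=G^B_\epsilon(x)/G^A_\epsilon(x)$. Then $\mathrm{Exp}[Y]\le1$ and $\mathrm{Exp}[\sqrt Y]<1$.*

*Proof.* Write $\mu=\lambda\epsilon$ with $\lambda\in[0,1]$, so that

$$G^A_\mu=\lambda G^A_\epsilon+(1-\lambda)J^A .$$

On $A$ the measure $G^A_\epsilon$ is a positive multiple of $D$, so $J^A(x)=G^A_\epsilon(x)/G^A_\epsilon(A)$ for $x\in A$. It follows that the denominator of $Y$ is almost surely positive, and that

$$\mathrm{Exp}[Y]\le\lambda\,G^B_\epsilon(X)+(1-\lambda)\frac{G^B_\epsilon(A)}{G^A_\epsilon(A)}\le1 .$$

The last step uses $J^B(X)\le 1$ and $J^B(A)\le1=J^A(A)$.

If $Y=1$ almost surely, then $J^B$ agrees with $J^A$ on $A$. This accounts for all the mass of $J^B$ and forces $B=A$. So $Y\neq1$ with positive probability. As $\sqrt y<(1+y)/2$ for $y\ne1$, we obtain $\mathrm{Exp}[\sqrt Y]<1$. □

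Next we count how often a product of such ratios can be large.

**Lemma 2.** *Let $0<\rho<1$. Let $Y_1,Y_2,\ldots$ be independent nonnegative random variables with $\mathrm{Exp}[Y_k]\le1$ and $\mathrm{Exp}[\sqrt{Y_k}]\le\rho$. For $z\ge0$, let $N$ be the number of $m\ge0$ with $zY_1\cdots Y_m\ge1$. Then for every integer $n\ge0$,*

$$\mathrm{Prob}(N>n)\le\rho^n\min(z,\sqrt z).$$

*Proof.* It suffices to prove the bound when only the times $m<\ell$ are counted, and then let $\ell\to\infty$. We use induction on $\ell$, for all $z$, $n$ and sequences $(Y_k)$ at once. For $\ell=0$ the count is zero.

For the inductive step, condition on $Y_1$ and apply the inductive hypothesis to the starting value $zY_1$ and the factors $Y_2,Y_3,\ldots$.

- If $z<1$, time $0$ is not counted. The probability is at most $\mathrm{Exp}[\rho^nzY_1]\le\rho^nz$.
- If $z\ge1$, time $0$ is counted. For $n=0$ the bound is trivial. For $n\ge1$ the probability is at most $\mathrm{Exp}[\rho^{n-1}\sqrt{zY_1}]\le\rho^n\sqrt z$.

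In each case the bound obtained equals $\rho^n\min(z,\sqrt z)$. □

### 3.2 An unrestricted concept class

The following theorem contains Theorems 1 and 2 of [8].

**Theorem 1.** *Let $H$ be complete for a concept class $C$, and let $\epsilon\in[0,1)$. Let examples be generated by $\mathrm{GEN}^O_{\langle\mu_p,\mu_n\rangle}$, where $O$ is arbitrary and $\mu_p,\mu_n\le\epsilon$.*

**(a)** *For every target $c\in C$ and every prior that is positive on some correct hypothesis, Algorithm 1 converges to a correct hypothesis with probability $1$.*

**(b)** *A computable learner, independent of $O$, $\mu_p$ and $\mu_n$, stochastically identifies $C$ in the limit with respect to $H$.*

*Proof.* (a) Among the correct hypotheses of greatest prior, let $t$ have the least index. By (1), the Q-values of correct hypotheses differ only through their priors. So Algorithm 1 prefers $t$ to every other correct hypothesis.

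Let $h$ be incorrect, and let $N_h$ be the number of $m\geq 0$ with $Q_{E[m]}(h)\ge Q_{E[m]}(t)-1$. (The margin of $1$ is needed only in part (b).) By (1), almost surely $Q_{E[m]}(t)$ is finite and this inequality is equivalent to

$$\frac{2P(h)}{P(t)}\,Y_1\cdots Y_m\ge1,\qquad\text{where}\quad Y_k=\frac{G_\epsilon^{B_k(h)}(x_k)}{G_\epsilon^{B_k(t)}(x_k)} .$$

The $Y_k$ are independent, and Lemma 1 applies to each with $A=B_k(t)$ and $B=B_k(h)$. They have at most two distributions, one for each sign, so a single $\rho_h\in(0,1)$ bounds every $\mathrm{Exp}[\sqrt{Y_k}]$. Lemma 2 gives

$$\mathrm{Prob}(N_h>n)\le\rho_h^{\,n}\,\frac{2P(h)}{P(t)}. \tag{2}$$

Letting $n\to\infty$ in (2) shows that almost surely every $N_h$ is finite. Taking $n=0$ and summing over $h$ shows that the expected number of incorrect $h$ with $N_h>0$ is at most $2/P(t)$. So almost surely there are only finitely many such $h$, and $\sum_hN_h$ is finite. Thus with probability $1$, for all sufficiently large $m$,

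$$Q_{E[m]}(h)<Q_{E[m]}(t)-1\quad\text{for every incorrect }h. \tag{3}$$

From then on Algorithm 1 outputs $t$.

(b) It remains to avoid an infinite search and exact comparison of real numbers. Increase $\epsilon$ to a rational in $(0,1)$ and take $P(h_i)$ proportional to $2^{-i}$. On $m$ examples, compute $Q_{E[m]}(h_i)$ to within $1/3$ for each index $i\le m$, and output a hypothesis with the largest computed value.

Almost surely, $t$ is eventually a candidate and leads all others by at least $1$. For incorrect hypotheses this is (3), and for correct ones it follows from the choice of prior. So the output is eventually $t$.

The computation halts whenever the observed instances have positive probability, since it divides only by covers of sets containing an observed instance. To make it halt on all inputs, run it for $m$ steps on each prefix of $E[m]$, and use the answer for the longest prefix on which it halts ($h_0$ if there is none). Almost surely the length of this prefix tends to infinity, so the limit is unchanged. □

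The theorem holds for each fixed oracle. By conditioning, it also holds when the oracle is first drawn at random.

## 4 Example Concept Classes

In [8], a space $H$ is *g-sparse* if for each concept $c$ among $\emptyset$, $X$ and the $ext(h_i)$ there is a constant $w_c$ such that, for all large $j$, $\mathrm{error}(c,ext(h_j))$ is either zero or at least $w_c\,g(j)$. We read $w_c$ as positive, since otherwise the condition is vacuous.

Propositions 1 and 2 of [8] are obtained by verifying this condition for particular distributions and enumerations. No such verification is now needed.

**Proposition 1.** *Let $D$ be any distribution on $\mathbb N$. The class consisting of $\mathbb N$ and its finite subsets, and each of its subclasses, is stochastically identifiable in the limit with respect to any hypothesis space complete for it. This holds for every oracle and all $\mu_p,\mu_n\le\epsilon<1$.*

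*Proof.* Apply Theorem 1. □

For example, take $D(x)=2^{-x}$ on $\mathbb N=\{1,2,\ldots\}$, with $ext(h_0)=\mathbb N$ and $ext(h_j)=\{1,\ldots,j\}$ for $j\ge1$. Then $\mathrm{error}(\mathbb N,ext(h_j))=2^{-j}$, so this space is not *g-sparse* for any $g(j)=j^{-\alpha}$. Algorithm 1 nevertheless identifies each of its concepts under every positive prior, even from noisy positive examples alone.

## 5 Discussion

The difficulty raised in [8] is that infinitely many incorrect hypotheses may approach the target very quickly. Inequality (2) explains why this does no harm. A hypothesis near the target may have $\rho_h$ near $1$, and may compete for a long time once it starts. However, the chance that it ever starts is bounded through its prior alone. In particular, the expected number of distinct incorrect hypotheses output by Algorithm 1 is at most $2/P(t)$, whatever the instance distribution, the oracle and the noise bound.

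The assumption $\mu_p,\mu_n\le\epsilon$ enters only through Lemma 1, and Algorithm 1 cannot do without it. Let $D$ be uniform on $X=\{1,2\}$, let the hypotheses be $\{1\}$ and $X$ with equal priors, and let $0<\epsilon<1$. With target $\{1\}$, each positive example changes $Q(\{1\})-Q(X)$ by an amount with mean

$$\Big(1-\frac{\mu_p}2\Big)\lg(2-\epsilon)+\frac{\mu_p}2\lg\epsilon .$$

As $\mu_p\to1$ this tends to $\frac12\lg\big(1-(1-\epsilon)^2\big)<0$. So when $\mu_p$ is near $1$ and all examples are positive, the strong law of large numbers shows that the algorithm converges to the incorrect hypothesis $X$.
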